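\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\e{\mathrm{e}}

\begin{document}
\title{A short proof that gated admission dominates random routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hassin and Ravner compared two ways of controlling admission to an unobservable M/M/1 queue. Random routing admits each arrival with a fixed probability, and gated admission closes the entrance for a fixed period after each admission. Their main result is that, at any common stable throughput, the stationary sojourn time is stochastically smaller under gated admission. We prove this by one rearrangement of the textbook GI/M/1 equation. For linear costs and an arrival rate below the service rate, we also derive the divergence rate of the Price of Forgetting without first-order conditions, and we bound the absolute welfare gain explicitly.
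\end{abstract}

\section{Introduction}

In the model of \citet{EH75}, customers arrive at an exponential server according to a Poisson process and cannot see the queue. Each one gains a fixed reward from service and pays for the time spent in the system. A planner who neither sees the queue nor remembers the past can reduce congestion only by turning customers away at random. This policy is called \emph{random routing} (RR).

\citet{HR26} let the planner remember the time of the last admission. Under their \emph{gated admission} (GA) policy, nobody enters until $\tau$ time units have passed since that admission. They prove that GA stochastically dominates RR at equal throughput. The result comes down to the inequality $\sigma<\rho$, where $\sigma$ and $\rho$ are the probabilities that an admitted customer has to wait under GA and under RR.

The purpose of this note is to prove that inequality as directly as possible. The number $\sigma$ is defined by a transcendental equation, and it is natural to locate it by comparing that equation with the one for $\rho$. This turns out to be unnecessary. Once the trivial root $\sigma=1$ is divided out, the equation writes $1/(\mu\sigma)$, where $\mu$ is the service rate, as a sum of two terms. The first exceeds the mean time for which the gate stays open, and the second exceeds the time for which it stays closed. These two times add up to $1/(\mu\rho)$.

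The results are as follows. First, we prove the dominance theorem for all arrival and service rates and every common stable throughput (Proposition~\ref{prop:main} and Corollary~\ref{cor:dom}). This covers Proposition~1, Corollary~2 and Remark~3 of \citet{HR26}, whose December 2026 numbering we use throughout. Second, for linear costs and an arrival rate below the service rate, we recover their divergence rate for the ratio of optimal welfares, with a sharper expansion of the GA welfare (Propositions~\ref{prop:GA} and~\ref{prop:PoF}). Third, under the same assumptions, we bound the difference of optimal welfares (Proposition~\ref{prop:gap}). No result of \citet{HR26} is used, and their exact characterization of the optimal threshold is neither needed nor reproved.

\subsection{Literature}

The two policies are known in telecommunications as percent blocking and call gapping; see \citet{B91}. The term \emph{Price of Forgetting} is due to \citet{AG11}, who studied routing to parallel queues.

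There are two established routes to the inequality between $\sigma$ and $\rho$. The first goes through transforms, as in \citet{RS76} and \citet{W84}, and it is the one taken by \citet{HR26}. One writes both numbers as fixed points, orders the two inter-arrival transforms at every argument, and uses convexity and uniqueness to transfer this order to the fixed points.

The second route is probabilistic. \citet{M68} relates the delay probability to the mean idle period, and bounds the latter when the mean residual inter-arrival time never exceeds the mean inter-arrival time. Together these two facts give $\sigma\le\rho$. This route has the advantage of covering general service times. Related inequalities between customer and time averages are treated by \citet{SN24}.

The proof below needs no second fixed-point equation, no transfer of order between fixed points, and no analysis of idle periods or residual lives. Its ingredients are old. It shares the bound $\e^x\ge1+x$ with \citet{HR26}, and removing the root $\sigma=1$ is a standard step in solving GI/M/1 examples \citep[Ch.~6]{K75}. The resulting identity is a form of the classical relation between $\rho$ and the transform of the equilibrium inter-arrival distribution. What we contribute is the observation that, for GA, this one step already finishes the proof.

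\section{Model}\label{sec:model}

Potential customers arrive according to a Poisson process with rate $\lambda>0$. Admitted customers are served in order of arrival by one server, with independent $\mathrm{Exp}(\mu)$ service times. Each service yields a reward $R>0$, and each customer in the system costs $C>0$ per unit of time. The two policies are:
\begin{itemize}
\item \textbf{Random routing (RR):} Arrivals are admitted independently with probability $p$. The times between admissions are $\mathrm{Exp}(\lambda p)$, and the throughput is $\lambda p$.
\item \textbf{Gated admission (GA):} Arrivals are rejected during the $\tau$ time units that follow an admission, and accepted otherwise. The times between admissions are iid, distributed as $\tau+\mathrm{Exp}(\lambda)$, and the throughput is $\lambda_\tau=(\tau+1/\lambda)^{-1}$.
\end{itemize}
We consider only stable policies, that is, those with throughput below $\mu$. The choices $p=0$ and $\tau=\infty$ admit nobody and have welfare zero.

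We use one textbook result \citep[Ch.~7]{H13}. Consider a GI/M/1 queue with inter-arrival time $A>0$ and utilization $\rho=1/(\mu\E[A])\in(0,1)$. The equation
\[
\sigma=\E\bigl[\e^{-\mu(1-\sigma)A}\bigr]
\]
has a unique root $\sigma\in(0,1)$. In steady state, the number $N$ of customers found by an arrival, the sojourn time $T$, and the number $L$ of customers present at an arbitrary time satisfy
\begin{equation}\label{eq:laws}
\P(N\ge k)=\sigma^k,\qquad \P(T>t)=\e^{-\mu(1-\sigma)t},\qquad \P(L\ge k)=\rho\,\sigma^{k-1}
\end{equation}
for $k\ge1$ and $t\ge0$. For Poisson arrivals the root is $\rho$. For other arrivals this result says nothing about which of $\sigma$ and $\rho$ is larger.

Under RR the root is therefore $\rho=\lambda p/\mu$, and we reserve the letter $\sigma$ for GA. Since $\E[\e^{-sA}]=\e^{-s\tau}/(1+s/\lambda)$ under GA, its defining equation reads
\begin{equation}\label{eq:root}
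\frac1\sigma=\e^{\theta\tau}\left(1+\frac\theta\lambda\right),\qquad\text{where }\theta:=\mu(1-\sigma)>0 .
\end{equation}
By Little's law, the social welfare per unit of time under the two policies is
\begin{equation}\label{eq:welfare}
u_{\mathrm{RR}}(p)=\lambda p\left(R-\frac{C}{\mu(1-\rho)}\right),\qquad
u_{\mathrm{GA}}(\tau)=\lambda_\tau\left(R-\frac{C}{\mu(1-\sigma)}\right).
\end{equation}
We write $u^*_{\mathrm{RR}}$ and $u^*_{\mathrm{GA}}$ for the suprema over stable policies.

\section{Dominance of gated admission}\label{sec:dom}

The following is the main result of \citet{HR26}. No order between $\lambda$ and $\mu$ is assumed.

\begin{proposition}\label{prop:main}
Let $p\in(0,1)$ and $\lambda_\tau=\lambda p<\mu$. Then $\sigma<\rho$.
\end{proposition}

\begin{proof}
Since $p<1$, we have $\tau>0$. Subtract $1$ from both sides of \eqref{eq:root} and divide by $\theta=\mu(1-\sigma)$:
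\[
\frac{1}{\mu\sigma}
=\frac{\e^{\theta\tau}}{\lambda}+\frac{\e^{\theta\tau}-1}{\theta}
>\frac1\lambda+\tau
=\frac1{\mu\rho}\ .\qedhere
\]
\end{proof}

The inequality holds term by term, because $\e^{\theta\tau}>1+\theta\tau>1$. The statements about distributions and welfare can now be read off from Section~\ref{sec:model}.

\begin{corollary}\label{cor:dom}
Under the assumptions of Proposition~\ref{prop:main}, the stationary variables $N$, $T$ and $L$ are stochastically smaller under GA than under RR, their means are strictly smaller, and $u_{\mathrm{GA}}(\tau)>u_{\mathrm{RR}}(p)$. Consequently, for all $\lambda,\mu,R,C>0$,
\[
u^*_{\mathrm{RR}}\le u^*_{\mathrm{GA}}\ .
\]
\end{corollary}

\begin{proof}
At equal throughput, the RR expressions in \eqref{eq:laws} and \eqref{eq:welfare} are the GA expressions with $\sigma$ replaced by the larger number $\rho$. This gives the first sentence. Every stable $p\in(0,1)$ has the same throughput as $\tau=(1-p)/(\lambda p)$. The policies $p=0$ and $p=1$ coincide with $\tau=\infty$ and $\tau=0$. Taking suprema gives the second sentence.
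\end{proof}

\begin{remark}
The same matching of $p$ with $\tau$ shows that the optimal value under GA is at least that under RR for any objective that depends only on the throughput and the law of $T$, and that does not increase when $T$ increases stochastically. For example, the cost $CT$ may be replaced by any nonnegative nondecreasing function of $T$.
\end{remark}

\section{Optimal gated admission}\label{sec:opt}

For the rest of the note we adopt the setting in which \citet{HR26} study the welfare ratio:
\[
\mu=C=1,\qquad \lambda\in(0,1),\qquad \nu:=R .
\]
Their asymptotic result concerns $\varepsilon:=\nu-1\downarrow0$ with $\lambda$ fixed. We put $\ell:=\log(1/\varepsilon)$, and $f\sim g$ means $f/g\to1$.

As they do, we parametrize GA by its congestion level instead of its threshold. Solving \eqref{eq:root} for $\tau$ gives
\begin{equation}\label{eq:tau}
\tau=\frac1{1-\sigma}\left[\log\frac1\sigma-\log\left(1+\frac{1-\sigma}\lambda\right)\right].
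\end{equation}
Because $\lambda-\sigma(\lambda+1-\sigma)=(\lambda-\sigma)(1-\sigma)$, a value $\sigma\in(0,1)$ gives $\tau\ge0$ exactly when $\sigma\le\lambda$. We may therefore take the mean waiting time $w:=\sigma/(1-\sigma)\in(0,\lambda/(1-\lambda)]$ as the decision variable. Since $1/(1-\sigma)=1+w$ and $1/\sigma=(1+w)/w$, equations \eqref{eq:welfare} and \eqref{eq:tau} give
\begin{equation}\label{eq:w}
u_{\mathrm{GA}}=\frac{\varepsilon-w}{\tau+1/\lambda}\ ,\qquad
\tau+\frac1\lambda=\log\frac1w+c+o(1)\quad\text{as }w\downarrow0,
\end{equation}
where $c:=1/\lambda-\log(1+1/\lambda)>0$.

\begin{proposition}\label{prop:GA}
Fix $\lambda\in(0,1)$. For small $\varepsilon>0$ an optimal threshold exists. Let $\sigma^*$ be the root of \eqref{eq:root} at any optimal threshold. Then, as $\varepsilon\downarrow0$,
\[
\frac{\varepsilon}{u^*_{\mathrm{GA}}}=\ell+\log\ell+1+c+o(1),\qquad \sigma^*\sim\frac\varepsilon\ell\ .
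\]
\end{proposition}

\begin{proof}
For small $\varepsilon$, every $w\in(0,\varepsilon)$ is feasible. By \eqref{eq:w}, welfare is positive only on this interval. It is continuous there and tends to zero at both ends, so its maximum is attained.

Put $K:=\ell+c$ and $w=\varepsilon x/K$, with $0<x<K$. Then \eqref{eq:w} becomes
\[
\frac{\varepsilon}{u_{\mathrm{GA}}}=\frac{K+\log(K/x)+o(1)}{1-x/K}\ .
\]
The error term is uniform in $x$, because $w<\varepsilon$. At $x=1$ the right side equals $K+\log K+1+o(1)$. For every $x$, the numerator is at least $K-o(1)$ and $1/(1-x/K)\ge1+x/K$, so, again uniformly,
\[
\frac{\varepsilon}{u_{\mathrm{GA}}}\ge K+\log K+(x-\log x)-o(1).
\]
The function $x-\log x$ decreases to its minimum $1$ at $x=1$ and then increases. Hence $\varepsilon/u^*_{\mathrm{GA}}=K+\log K+1+o(1)$, and the optimal $x$ tends to $1$. Both claims follow, since $\log K=\log\ell+o(1)$ and $\sigma^*=w^*/(1+w^*)\sim\varepsilon/K$.
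\end{proof}

\section{Social welfare comparison and the Price of Forgetting}

For $\nu>1$, the Price of Forgetting is $\mathrm{PoF}:=u^*_{\mathrm{GA}}/u^*_{\mathrm{RR}}$. The next statement is Proposition~6 of \citet{HR26}, with $\sim$ understood as a ratio tending to one. (They define $\sim$ by an additive error $o(\varepsilon)$. By Proposition~\ref{prop:GA}, part (c) would fail under that literal reading.)

\begin{proposition}\label{prop:PoF}
Fix $\lambda\in(0,1)$, and let $p^*$ be the optimal routing probability. As $\varepsilon\downarrow0$,
\begin{enumerate}
\item[\rm(a)] $p^*\sim\varepsilon/(2\lambda)$ and $u^*_{\mathrm{RR}}=(\sqrt\nu-1)^2\sim\varepsilon^2/4$.
\item[\rm(b)] $\sigma^*\sim u^*_{\mathrm{GA}}\sim\varepsilon/(\ell+\log\ell)$.
\item[\rm(c)] $\mathrm{PoF}\sim4/\bigl(\varepsilon(\ell+\log\ell)\bigr)\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $y:=1-\lambda p$, we have $u_{\mathrm{RR}}=\nu+1-(\nu y+1/y)\le(\sqrt\nu-1)^2$. Equality holds exactly when $y=1/\sqrt\nu$, which is feasible for small $\varepsilon$. This gives (a). Part (b) follows from Proposition~\ref{prop:GA}, and (c) is the quotient of the two welfare estimates.
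\end{proof}

\citet[Remark~7]{HR26} observe that the difference of the two optima stays bounded although their ratio does not. An explicit bound, uniform in both parameters, also comes straight from \eqref{eq:root}.

\begin{proposition}\label{prop:gap}
For $\mu=C=1$, $\lambda\in(0,1)$ and every $\nu>0$,
\[
0\le u^*_{\mathrm{GA}}-u^*_{\mathrm{RR}}\le\lambda<1 .
\]
\end{proposition}

\begin{proof}
The lower bound is Corollary~\ref{cor:dom}. For the upper bound, take any finite $\tau\ge0$ and put $p=1/(1+\lambda\tau)$, so that both throughputs equal $\rho=\lambda p$. By \eqref{eq:root},
\[
\sigma(\lambda+\theta)=\lambda\e^{-\theta\tau}\ge\lambda(1-\theta\tau).
\]
Subtracting $\lambda\sigma$ and dividing by $\theta=1-\sigma$ gives $\sigma\ge\lambda-\lambda\tau$, that is, $1-\sigma\le(1-\rho)/p$. Since $\rho\le p$, it follows that
\[
u_{\mathrm{GA}}(\tau)-u_{\mathrm{RR}}(p)=\frac\rho{1-\rho}-\frac\rho{1-\sigma}\le\rho\,\frac{1-p}{1-\rho}\le\rho\le\lambda .
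\]
Thus $u_{\mathrm{GA}}(\tau)\le u^*_{\mathrm{RR}}+\lambda$. This also holds for $\tau=\infty$, and taking the supremum completes the proof.
\end{proof}

\end{document}
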